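# The Metric Entropy of Norm Constrained, Two-layer Neural Networks at Every Accuracy and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Dadi and Cevher (2024) bound the metric entropy of the unit $\ell_1$-path norm ball by $\mathcal O(d\,\epsilon^{-2d/(d+2)})$, and deduce the excess risk rate $n^{-(d+2)/(2d+2)}$. We study how far this trade-off between $\epsilon$ and $d$ can be improved.

First, their argument covers all Lipschitz activations. For this family, and for Barron's spectral class, we determine the entropy up to universal constants for every $d\ge2$ and every $\epsilon$ below a universal constant. There are three phases. The elementary bound $\epsilon^{-2}\log d$ is sharp down to $\epsilon=\exp(-d^{1/2-\eta})$ for each fixed $\eta>0$. A further polynomial gain in $d$ then develops, and for $\epsilon\le e^{-d}$ the entropy has order $\frac{\log d}{d}\epsilon^{-2d/(d+2)}$. The minimax risk follows for all $n\gtrsim\log d$.

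Second, for ReLU we show that $\epsilon^{-2}\log d$ is sharp down to $\epsilon=\exp(-\log^2d/\log\log d)$. Improving its order at any accuracy $\exp(-d^{o(1)})$ would give a superlogarithmic lower bound on the Arthur–Merlin communication complexity of the inner product function.

## 1 Introduction

Norm-based capacity bounds explain why the sample complexity of a two-layer network need not grow with its width. For the $\ell_1$-path norm ball on the cube, Liu, Dadi and Cevher (2024) give two such bounds on the metric entropy:
$$
C\epsilon^{-2}\log d\qquad\text{and}\qquad Cd\,\epsilon^{-\frac{2d}{d+2}}. \tag{1}
$$
The first comes from Gaussian complexity and the second from the convex hull theorem of van der Vaart and Wellner (1996). They emphasize the second because its dependence on $d$ is explicit, unlike that of the sharp fixed-dimensional estimates of Siegel and Xu (2024).

The second bound is smaller than the first only when $\epsilon<(d/\log d)^{-(d+2)/4}$. Linear functions show that the first is sharp for $\epsilon\ge d^{-1/3}$. This leaves a wide range of accuracies unexplained, and leaves open whether the factor $d$ is needed.

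After the weights are normalized, the proof of (1) uses only that the activation is Lipschitz. We therefore ask two questions. What is the best bound that holds in this generality? And how much more can be proved for ReLU?

### 1.1 Problem setting

Let $X=[-1,1]^d$ with $d\ge2$, and let $B_1^d$ be the unit $\ell_1$ ball. An activation $\sigma:[-1,1]\to\mathbb R$ is *admissible* if it is $1$-Lipschitz and $\sigma(0)=0$. Put
$$
\mathcal G^\sigma=\overline{\Big\{\sum_i a_i\,\sigma(w_i\cdot x):\ \sum_i|a_i|\le1,\ w_i\in B_1^d\Big\}},
$$
with closure in the uniform norm. By homogeneity, $\mathcal G^{\rm ReLU}$ is the closure of the ReLU networks of all widths with $\ell_1$-path norm at most one.

We also consider the spectral class of Barron (1993) on the cube,
$$
\mathcal S=\Big\{\text{real } f(x)=\int(e^{iw\cdot x}-1)\,F(\mathrm dw):\ \int\|w\|_1\,|F|(\mathrm dw)\le1\Big\}.
$$
Up to a factor $\sqrt2$ in the norm, this is the path norm ball of the single activation $\sin t+\cos t-1$, with inner weights of any size. All these classes are convex, symmetric and bounded by $1$.

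In the regression problem we observe $n$ independent samples from a distribution $\rho$ on $X\times\mathbb R$. The target is $f_\rho(x)=\mathbb E[y\mid x]$. As in Liu et al. (2024), we assume the *moment hypothesis*
$$
\mathbb E[|y|^j\mid x]\le A\,j!\,M^j\qquad(j\ge1). \tag{2}
$$

### 1.2 Contributions and technical challenges

- We find an explicit function $H_d(\epsilon)$ that equals, up to universal constants, both the entropy of $\mathcal S$ and the largest entropy of a class $\mathcal G^\sigma$. The best constant in front of $\epsilon^{-2d/(d+2)}$ is of order $\log d$ if it must hold at all accuracies, and $(\log d)/d$ for $\epsilon\le e^{-d}$.
- For ReLU we prove that the first bound in (1) is sharp at superpolynomially small accuracies. We then show that improving it at any accuracy $\exp(-d^{o(1)})$ would settle an open problem in communication complexity.
- We obtain the minimax risk. For $n\ge e^d$ it has order $\sqrt{(\log d)/d}\;n^{-(d+2)/(2d+2)}$. The upper bound includes ReLU, for which the factor in Liu et al. (2024) is $d^{1/3}$.

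The main difficulty in the lower bounds is that orthogonal neurons do not suffice. We give each neuron two parts. A large, fixed part separates it from the other neurons. A small perturbation carries the information. For a neuron of frequency $k$, perturbations of sparsity $k^2$ remain visible, whereas orthogonal frequencies have sparsity only $k$. In the upper bound, the difficulty is to avoid every logarithmic loss.

### 1.3 Organization and notations

Section 2 reviews earlier work, and Section 3 defines $H_d$. Section 4 states the results, Section 5 gives the proof framework, and Section 6 concludes. Complete proofs are in the appendices.

The letters $c,C$ denote positive universal constants that may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. Throughout, $L=\log(1/\epsilon)$.

## 2 Related Works and Preliminaries

**Fixed dimension.** For fixed $d$, the exponent $2d/(d+2)$ of the spectral class is known; see Makovoz (1996) and Siegel and Xu (2024). For ReLU networks with biases, under Lebesgue measure, Siegel and Xu obtain the smaller exponent $2d/(d+3)$. Recent minimax results include Li, Liu and Shi (2026) and Ma and Yang (2026). To our knowledge, none of these works gives matching bounds in $d$ and $\epsilon$ jointly.

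**High dimension.** Upper bounds with exponent $2$ follow from Rademacher or Gaussian complexity; see Liu et al. (2024), and Nakhleh and Nowak (2026) for deep networks. The closest lower bounds are those of Klusowski and Barron (2017), who pack sparse combinations of orthogonal sinusoids. In our normalization, orthogonal frequencies of size $k\le d^{1/3}$ give $\epsilon^{-2}(\log d)/k$. Our perturbations recover the missing factor $k$.

**Borrowed tools.** The upper bound uses Maurey's sampling method (Pisier, 1981), Bellec's (2019) argument for localized widths of convex hulls, and the link between small ball probabilities and entropy (Kuelbs and Li, 1993). Viewing a ReLU neuron as a gate times a linear function is familiar from Pilanci and Ergen (2020). Our gates use the fact that polynomial threshold functions of degree $D$ can have substantial Fourier weight at degree $D^2$; compare Aspnes et al. (1994). Complexity barriers for a different question about networks, depth separation, appear in Vardi and Shamir (2020).

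## 3 Covering numbers and the effective degree

**Definition 1.** The $\ell_2$-empirical covering number $\mathscr N_2(\mathcal F,\epsilon)$ is the supremum, over all empirical measures $\mu$ on $X$, of the number of $L^2(\mu)$ balls of radius $\epsilon$ needed to cover $\mathcal F$.

By the law of large numbers, a finite family with mutual distances greater than $2\epsilon$ in $L^2(\mu)$, for *any* probability measure $\mu$, bounds $\mathscr N_2$ from below.

For $s>0$ let
$$
\Lambda(s)=s\log(1+d/s)+d\log(1+s/d).
$$
This function is increasing and concave, with $\Lambda(0+)=0$ and $\Lambda'(s)=\log(1+d/s)$. For integers $s\ge1$,
$$
e^{\Lambda(s)/2}\le\binom{s+d}{d}\le e^{\Lambda(s)}. \tag{3}
$$
Moreover, $\Lambda(s)\asymp s\log(ed/s)$ for $s\le d$, and $\Lambda(s)\asymp d\log(es/d)$ for $s\ge d$.

**Definition 2.** For $0<\epsilon\le1$, the *effective degree* $k(\epsilon)$ is the smallest real $k\ge1$ with $\Lambda(k)\ge\frac{2d}{d+2}L$. Set
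$$
\Phi(k)=\frac{\Lambda(\min\{k,d\}^2)}{k^2},\qquad H_d(\epsilon)=\epsilon^{-2}\,\Phi(k(\epsilon)).
$$

For $1\le L\le d$ we have $k\asymp1+L/\log(ed/L)$. For $L\ge d$ we have $k\asymp d\,\epsilon^{-2/(d+2)}$, because $0\le\Lambda(k)-d\log(1+k/d)\le d$. Hence
$$
H_d(\epsilon)\asymp
\begin{cases}
\epsilon^{-2}\log(ed/k^2), & k\le\sqrt d,\\[3pt]
\epsilon^{-2}\,\dfrac d{k^2}\log(ek^2/d), & \sqrt d\le k\le d,\\[6pt]
\dfrac{\log d}{d}\,\epsilon^{-\frac{2d}{d+2}}, & k\ge d.
\end{cases} \tag{4}
$$
The transitions occur at $L\asymp\sqrt d\log d$ and $L\asymp d$. The last formula holds throughout $L\ge\eta d$, with constants depending on $\eta>0$.

## 4 Main Results

In this section $\epsilon_0>0$ is a sufficiently small universal constant.

### 4.1 Metric entropy at every accuracy

**Theorem 3** (metric entropy). *Let $d\ge2$.*

*(a) If $\mathcal F$ is $\mathcal S$, or $\mathcal G^\sigma$ with $\sigma$ admissible, then $\log\mathscr N_2(\mathcal F,\epsilon)\le CH_d(\epsilon)$ for all $0<\epsilon\le1$.*

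*(b) For all $0<\epsilon\le\epsilon_0$,*
$$
\log\mathscr N_2(\mathcal S,\epsilon)\ \asymp\ \sup_{\sigma\ \mathrm{admissible}}\log\mathscr N_2(\mathcal G^\sigma,\epsilon)\ \asymp\ H_d(\epsilon).
$$

**Remark:** *i)* The exponent in the second bound of (1) is optimal for the activations that its proof covers. For $\epsilon\le e^{-d}$, its constant can be lowered by a factor of order $d^2/\log d$, and no further.

*ii)* The lower bounds use one fixed product distribution and networks of width at most $\epsilon^{-2}$. The extremal admissible activation depends on $(d,\epsilon)$, but the single class $\mathcal S$ is extremal at every accuracy.

### 4.2 The ReLU activation

**Theorem 4** (ReLU lower bound). *If $\exp(-d^{1/20})\le\epsilon\le\epsilon_0$, then*
$$
\log\mathscr N_2(\mathcal G^{\rm ReLU},\epsilon)\ \ge\ c\,\epsilon^{-2}\log d\cdot\min\Big\{1,\frac{\log d}{\sqrt{L\log L}}\Big\}.
$$
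*In particular, for large $d$ the entropy has order $\epsilon^{-2}\log d$ whenever $\exp(-\log^2d/\log\log d)\le\epsilon\le\epsilon_0$.*

One might hope to close the remaining gap by improving the upper bound. The next result shows what that would entail.

An *Arthur–Merlin protocol of cost $t$* for a function $F:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$ is a random union of at most $2^t$ combinatorial rectangles. On each input, the indicator of the union must equal $F$ with probability at least $2/3$. Let $\mathrm{AM}(F)$ be the least cost, and let $\mathrm{IP}_b$ be the inner product modulo $2$.

**Theorem 5** (barrier). *There is a universal $c_0>0$ with the following property. Suppose that $\exp(-d^{1/20})\le\epsilon\le\epsilon_0$ and*
$$
\log\mathscr N_2(\mathcal G^{\rm ReLU},\epsilon)<c_0\,\epsilon^{-2}\log d.
$$
*Then $\mathrm{AM}(\mathrm{IP}_b)>\frac1{10}\log_2d$ for $b=\lceil2\log_2(1/\epsilon)\rceil+20$.*

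**Remark:** *i)* A bound $o(\epsilon^{-2}\log d)$ along a sequence with $\log(1/\epsilon)=d^{o(1)}$ would give $\mathrm{AM}(\mathrm{IP}_b)=\omega(\log b)$ along a sequence of $b$. At $\log(1/\epsilon)=(\log d)^a$, it would give $\Omega(b^{1/a})$.

*ii)* To our knowledge, no explicit function is known to require cost $\omega(\log b)$. The problem goes back to Babai, Frankl and Simon (1986); see Göös, Pitassi and Watson (2016). Theorem 5 is an implication, and does not say that an improvement is impossible.

### 4.3 Convergence rates of the excess risk

For $n\ge\Lambda(1)$, let $\epsilon_n\in(0,1]$ be the solution of $n\epsilon_n^2=H_d(\epsilon_n)$. Note that $\Lambda(1)\le1+\log(1+d)$.

**Theorem 6** (minimax risk). *(a) Let $\mathcal F$ be as in Theorem 3(a), let $f_\rho\in\mathcal F$, and assume (2). For every input distribution, a least squares estimator $\hat f$ over $\mathcal F$ satisfies*
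$$
\mathbb E\|\hat f-f_\rho\|^2_{L^2_{\rho_X}}\le C_{A,M}\,\epsilon_n^2.
$$

*(b) With standard Gaussian noise, there is an input distribution for which every estimator has worst-case risk at least $c\epsilon_n^2$ over $\mathcal S$. The same holds over some $\mathcal G^\sigma$.*

*(c) With standard Gaussian noise and large $d$, the minimax risk over $\mathcal G^{\rm ReLU}$ and all input distributions has order $\sqrt{(\log d)/n}$ for $\Lambda(1)\le n\le\exp(\log^2d/\log\log d)$.*

**Remark:** *i)* Gaussian noise satisfies (2). By (4),
$$
\epsilon_n^2\asymp\sqrt{\frac{\log d}{n}}\quad\text{for }n\le\exp(d^{1/3}),\qquad
\epsilon_n^2\asymp\sqrt{\frac{\log d}{d}}\;n^{-\frac{d+2}{2d+2}}\quad\text{for }n\ge e^d.
$$

*ii)* By Carathéodory's theorem, the minimum over $\mathcal G^\sigma$ is attained at width $n+1$. Adding a norm penalty with parameter $\lambda$ adds $\mathcal O(\lambda)$ to the bound in (a).

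## 5 Proof framework

The proofs rest on three propositions.

**1) The Gaussian process.** Let $\mu$ be a finitely supported probability measure, let $g$ be a standard Gaussian vector in $L^2(\mu)$, and put $Z(f)=\langle g,f\rangle$. The polynomials of degree less than $p$ in $d$ variables form a space of dimension $D_p=\binom{p-1+d}{d}$. Removing them leaves ridge functions of height $\mathcal O(1/p)$.

**Proposition 7.** *Let $\mathcal F$ be as in Theorem 3(a), and let $p\ge1$ be an integer. There are nonnegative random variables $W,Y$ such that*
$$
|Z(f)|\le W+Y\|f\|_{L^2(\mu)}\quad(f\in\mathcal F),\qquad \mathbb EW\le C\sqrt{\Phi(p)},\qquad \mathbb EY^2\le CD_p.
$$
*For $p=1$ one may take $Y=0$.*

This gives all the upper bounds (Appendices A and D).

**2) Perturbed frequencies.** Let $\mu_\triangle$ be the product of $d$ triangular distributions on $[-1,1]$. Its characteristic function is
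$$
\varphi(t)=\prod_{j=1}^d\Big(\frac{\sin(t_j/2)}{t_j/2}\Big)^2.
$$

**Proposition 8.** *There is a universal $c_1\in(0,1]$ with the following property. For each real $k\ge1$, there are $\Omega\in[k,Ck]$, at least $e^{\Lambda(k)}$ centers $\omega_a\in\mathbb R^d$, and a finite set $U\subset\mathbb R^d$ with $\log|U|\ge ck^2\Phi(k)$, such that*

1. *$\|\omega_a+v\|_1\le\Omega$ for all $a$ and all $v\in U$;*
2. *$2-2\varphi(v-v')\ge c_1$ for distinct $v,v'\in U$;*
3. *$\sum_{a'\ne a}\max_{v,v'\in U}\varphi(\omega_a+v-\omega_{a'}-v')\le c_1/8$ for every $a$.*

Choosing one perturbation at each center gives the packing for Theorem 3(b) (Appendix B).

**3) ReLU gates.** For ReLU, halfspaces play the role of the centers.

**Proposition 9.** *Let $d$ be sufficiently large, $\exp(-d^{1/20})\le\epsilon\le d^{-1/3}$, and $d'\le d/2$. Let $\nu$ be a distribution on $[-1,1]^{d'}$. Suppose there are at least $\epsilon^{-2}$ vectors $w_a\in B_1^{d'}$ with $|w_a\cdot x|\ge d^{-1/8}$ almost surely. Suppose also that the gates $\phi_a=\mathbf 1\{w_a\cdot x>0\}$ satisfy*
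$$
\Big\|\sum_at_a\phi_a\Big\|^2_{L^2(\nu)}\ge\tau\sum_at_a^2\quad\text{for all real }(t_a), \tag{5}
$$
*where $\tau\ge d^{-1/8}$. Then $\log\mathscr N_2(\mathcal G^{\rm ReLU},\epsilon)\ge c\,\tau\,\epsilon^{-2}\log d$.*

Products of majority functions supply such gates, which proves Theorem 4. So would a cheap protocol for the inner product, which proves Theorem 5 (Appendix C).

## 6 Conclusion and discussion

For Lipschitz activations and for Barron's spectral class, (4) is the exact trade-off between accuracy and dimension. The convex hull exponent is correct, but its constant at high accuracy decreases with $d$.

For ReLU we have determined the order only down to $\epsilon=\exp(-\log^2d/\log\log d)$. From there to $\exp(-d^{1/20})$, our bounds differ by at most a factor $\mathcal O(\sqrt{\log(1/\epsilon)})$. At smaller accuracies we prove only the upper bound $H_d$, whose exponent should not be expected to be optimal for ReLU. Theorem 5 shows that lowering the upper bound at accuracies $\exp(-d^{o(1)})$ requires progress in communication complexity. Proposition 9 gives a route to raising the lower bound instead.

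## Appendix A. Upper bound on the metric entropy

### A.1 Properties of the effective degree

Concavity of $\Lambda$ shows that $\Phi$ is nonincreasing. Clearly $k^2\Phi(k)$ is nondecreasing.

**Lemma 10.** *Let $0<\epsilon,\eta\le1$, $k=k(\epsilon)$ and $p=\lceil k/2\rceil$. Then*

*(i) $k(\eta\epsilon)\le\eta^{-11/12}k$ and $\eta^{-1/6}H_d(\epsilon)\le H_d(\eta\epsilon)\le\eta^{-2}H_d(\epsilon)$;*

*(ii) $\Phi(p)\le4\Phi(k)$ and $D_p\le CH_d(\epsilon)$;*

*(iii) $\epsilon^{-2}\le17k^2e^{\Lambda(k)}$.*

*Proof.* For $u\ge1$ we have $\log(1+a/u)\ge u^{-1}\log(1+a)$. Integrating $\Lambda'$ therefore gives
$$
\Lambda(tk)-\Lambda(k)\ge k\log(1+d/k)\,\log t\qquad(t\ge1). \tag{6}
$$
Also $k\log(1+d/k)\ge\log(1+d)\ge\frac{12}{11}\cdot\frac{2d}{d+2}$. The last inequality is checked directly for $2\le d\le7$, and follows from $\log9>24/11$ for $d\ge8$. This proves the bound on $k(\eta\epsilon)$. The rest of (i) follows from the two monotonicity properties.

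For (ii), the first claim holds because $k/2\le p\le k$. If $k\le2$, then $D_p=1\le H_d(1)\le H_d(\epsilon)$. Otherwise $e^{\Lambda(k)}=\epsilon^{-2d/(d+2)}$. Put $\kappa=\min\{k,d\}$. By (3) and (6),
$$
D_p\le e^{\Lambda(k/2)}\le e^{\Lambda(k)-c\kappa}.
$$
On the other hand, $e^{\Lambda(k)/d}\ge1+k/d$ gives
$$
H_d(\epsilon)=e^{\Lambda(k)(1+2/d)}\,\frac{\Lambda(\kappa^2)}{k^2}\ge e^{\Lambda(k)}\Big(\frac1k+\frac1d\Big)^2\ge\frac{e^{\Lambda(k)}}{\kappa^2}.
$$
These two bounds prove (ii).

For (iii), use $\epsilon^{-2}\le e^{\Lambda(k)(1+2/d)}$ and $e^{\Lambda(k)/d}\le e(1+k/d)\le\frac32ek$. ∎

### A.2 Proof of Proposition 7

**Step 1: removing polynomials.** We construct countably many $C$-Lipschitz functions $\psi_j$ on $[-1,1]$ with
$$
\sum_j\|\psi_j\|_\infty\le C/p. \tag{7}
$$
On the support of $\mu$, every $f\in\mathcal F$ will be a polynomial of degree less than $p$ plus $C$ times an element of the closed symmetric convex hull of
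$$
\{\psi_j(w\cdot x):\ w\in B_1^d,\ j\ \text{arbitrary}\}.
$$
For $p=1$ the polynomial will be zero.

For $\mathcal G^\sigma$ one function suffices. If $p=1$, take $\sigma$ itself. Otherwise extend $\sigma$ to a $1$-Lipschitz function on $[-2,2]$, and convolve $\sigma(2\cos\theta)$ with a Jackson kernel of degree less than $p$. The result is $P(2\cos\theta)$ for a polynomial $P$ of degree less than $p$. It is $2$-Lipschitz in $\theta$, and $\|\sigma-P\|_\infty\le C/p$. Hence $|P'|\le2/\sqrt3$ on $[-1,1]$. Take $\psi=\sigma-P$.

For $\mathcal S$, round $\|w\|_1$ up to a number $\Omega=2^jp$ with $j\in\mathbb Z$. It suffices to treat the functions $\sin(\Omega t)/\Omega$ and $(\cos\Omega t-1)/\Omega$.

- For $j\ge-3$, keep them as they are. They are $1$-Lipschitz and bounded by $2^{1-j}/p$.
- For $j<-3$ and $p\ge2$, subtract the Taylor polynomial of degree $p-1$. The remainder is bounded by $\Omega^{p-1}/p!\le(e2^j)^{p-1}/p$, and its derivative by $(e2^j)^{p-1}\le1$.
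- For $j<-3$ and $p=1$, subtract the linear Taylor term, and add $\psi(t)=t$ to the family. The remainder and its derivative are bounded by $2^j$.

This proves (7).

**Step 2: the width of one cell.** Put $s=\min\{p,3d\}^2$ and $r=\sqrt s/p\le1$. Partition $B_1^d$ into cells, each contained in a translate of $rB_1^d$. If $r=1$, one cell suffices. Otherwise $(3/r)^d=(p/d)^d\le D_p$ cells suffice. We claim that every cell $T\subset w_0+rB_1^d$ satisfies
$$
\mathbb E\sup_{w\in T,\,j}\big|Z(\psi_j(w\cdot x))\big|\le\frac{C\sqrt{\Lambda(s)}}p\le C\sqrt{\Phi(p)}. \tag{8}
$$

Write $\|u\|_\mu$ for the $L^2(\mu)$ norm of $u\cdot x$. Let
$$
V=\{rz/s:\ z\in\mathbb Z^d,\ \|z\|_1\le s\}.
$$
By (3), $|V|\le e^{2\Lambda(s)}$. Given $u\in rB_1^d$, average $s$ independent vectors in $\{0,\pm re_1,\dots,\pm re_d\}$ with mean $u$. This gives a random $\hat u\in V$ with
$$
\mathbb E\hat u=u,\qquad \mathbb E\|\hat u-u\|_\mu^2\le r^2/s=p^{-2}.
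$$
Thus $T$ splits into at most $|V|$ pieces, each contained in a translate of
$$
T_0=\{u\in2rB_1^d:\ \|u\|_\mu\le1/p\}.
$$

Apply the same sampling to $u/2$, for $u\in T_0$. The sampled vector has expected $\|\cdot\|_\mu$ norm at most $3/(2p)$. Therefore
$$
\sup_{u\in T_0}Z(u\cdot x)\le\frac3p\max_{v\in V,\ \|v\|_\mu>0}\frac{|Z(v\cdot x)|}{\|v\|_\mu}.
$$
The right side has expectation at most $C\sqrt{\Lambda(s)}/p$.

By the Sudakov–Fernique inequality, the supremum of $\pm Z(\psi_j(w\cdot x))$ over one piece also has expectation at most $t_0=C\sqrt{\Lambda(s)}/p$. This supremum is $\|\psi_j\|_\infty$-Lipschitz in $g$. By Gaussian concentration, its maximum over all pieces and both signs exceeds $t_0$ by an amount whose positive part has expectation at most $C\|\psi_j\|_\infty\sqrt{\Lambda(s)}$. Summing over $j$ and using (7) proves (8).

For $p=1$, there is one cell and no polynomial, so the proposition follows with $Y=0$.

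**Step 3: combining the cells.** Let $p\ge2$. Let $Q$ project $L^2(\mu)$ onto the orthogonal complement of the polynomials of degree less than $p$. By Jensen's inequality, (8) remains true with $Qg$ in place of $g$. So, for $t=C\sqrt{\Phi(p)}$, each symmetric convex set
$$
K_T=\Big\{h:\ \sup_{w\in T,\,j}|\langle Qh,\psi_j(w\cdot x)\rangle|\le t\Big\}
$$
has Gaussian measure at least $1/2$.

By Lemma 12(a), $K=\bigcap_TK_T$ has measure at least $2^{-D_p}$. By Lemma 12(b), the point $h\in K$ nearest to $g$ satisfies $\mathbb E\|g-h\|^2\le2D_p$. For $f\in\mathcal F$, write
$$
Z(f)=\langle Qh,f\rangle+\langle Q(g-h),f\rangle+\langle(I-Q)g,f\rangle.
$$
By Step 1, the first term is at most $Ct$ in absolute value. Take $W=Ct$ and $Y=\|g-h\|+\|(I-Q)g\|$. ∎

### A.3 Proof of Theorem 3(a)

Fix an empirical measure. Let $\mathcal T\subset\mathcal F$ have diameter at most $2\delta$, where $\delta\le1$. Half the difference of two elements of $\mathcal F$ lies in $\mathcal F$. Proposition 7 therefore bounds the Gaussian width of $\mathcal T$ by $C(\sqrt{\Phi(p)}+\delta\sqrt{D_p})$.

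Take $p=\lceil k(\delta)/2\rceil$. By Sudakov's minoration and Lemma 10(ii), $\mathcal T$ splits into at most $e^{CH_d(\delta)}$ sets of diameter at most $\delta$.

Start from $\mathcal F$, whose diameter is at most $2$, and apply this with $\delta=1,\frac12,\frac14,\dots$ until $\delta\le\epsilon$. By Lemma 10(i), the exponents sum to at most $CH_d(\epsilon)$. ∎

## Appendix B. Lower bound on the metric entropy

### B.1 Proof of Proposition 8

Since $\varphi(t)\le\exp(-c\sum_j\min\{t_j^2,1\})$, property 2 holds with a universal $c_1$ whenever $U$ has mutual Euclidean distances at least $1/30$.

**Case $k\le d$.** Split the coordinates into blocks of sizes $d_1=\lceil d/2\rceil$ and $d_2=\lfloor d/2\rfloor$. Put $K=\lceil e^{12}k\rceil$. The centers are $2\pi$ times the nonnegative integer vectors supported on the first block with sum at most $K$. By (3), applied in dimension $d_1\ge d/2$, their number is
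$$
\binom{K+d_1}{d_1}\ge e^{\Lambda(K)/4}.
$$
Since $k\le d$, we have $\Lambda(k)\le3k\log(1+d/k)$. Hence (6) gives $\Lambda(K)\ge4\Lambda(k)$, and there are enough centers.

The set $U$ is supported on the second block.

- If $k\le\sqrt d$, use Lemma 11(b) with $s=\min\{\lfloor k^2\rfloor,d_2\}$. This gives $\log|U|\ge ck^2\log(ed/k^2)$.
- If $k>\sqrt d$, use Lemma 11(c) in $[0,k/d]^{d_2}$. This gives $|U|\ge(3k/\sqrt d)^{d_2}$.

In both cases $\log|U|\ge c\Lambda(k^2)$, and $\|v\|_1\le k$ on $U$. Take $\Omega=2\pi K+k$. Two distinct centers differ by a nonzero multiple of $2\pi$ in some coordinate of the first block. So every term in property 3 vanishes.

**Case $k>d$.** Now the centers must use all coordinates. Lemma 11(c) gives $U\subset[0,1]^d$ with $|U|\ge(6\sqrt d)^d$, so $\log|U|\ge c\Lambda(d^2)$. For $z\in\mathbb Z^d$,
$$
\max_{v,v'\in U}\varphi(2\pi z+v-v')\le\prod_j\beta(z_j),
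$$
where $\beta(0)=1$ and $\beta(i)=4(2\pi|i|-1)^{-2}$ for $i\ne0$. Note that $\sum_{i\in\mathbb Z}\beta(i)\le2$.

Let $N_0=\lceil e^{\Lambda(k)}\rceil\le2(2ek/d)^d$ and $q=\lceil C_1k/d\rceil$. Draw $2N_0$ centers independently and uniformly from $2\pi\{1,\dots,q\}^d$. Each sum in property 3 has expectation at most $2N_0(2/q)^d$. Hence, for some draw, at least $N_0$ of these sums are at most $4N_0(2/q)^d$. This is below $c_1/8$ if the universal constant $C_1$ is large. Keep those centers, and take $\Omega=(2\pi q+1)d$. ∎

### B.2 Proof of Theorem 3(b)

Apply Proposition 8 with $k=k(\epsilon)$, and put
$$
N=\Big\lfloor\frac{c_1}{65\,\Omega^2\epsilon^2}\Big\rfloor.
$$
Lemma 10(i) gives $k\le\epsilon^{-11/12}$, so $N\ge1$ for $\epsilon\le\epsilon_0$. By Lemma 10(iii), at least $N$ centers are available. For $\mathbf v\in U^N$ define
$$
F_{\mathbf v}(x)=\frac1{N\Omega}\sum_{a=1}^Ne^{i(\omega_a+v_a)\cdot x}.
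$$

Suppose that $\mathbf v$ and $\mathbf v'$ differ in $h$ positions. Expand the squared norm of the difference. By properties 2 and 3, each differing position contributes at least $c_1-4\cdot c_1/8$. Therefore
$$
\|F_{\mathbf v}-F_{\mathbf v'}\|^2_{L^2(\mu_\triangle)}\ge\frac{c_1h}{2N^2\Omega^2}.
$$
Lemma 11(a) gives $|U|^{N/6}$ words with $h\ge N/4$ for every pair. The corresponding squared distances exceed $8\epsilon^2$, and this remains true for some empirical measure.

By property 1, the functions $\operatorname{Im}F_{\mathbf v}$ and $\operatorname{Re}F_{\mathbf v}-1/\Omega$ lie in $\mathcal S$. They also lie in $\mathcal G^{\sigma_1}$ and $\mathcal G^{\sigma_2}$ respectively, for the admissible activations
$$
\sigma_1(t)=\frac{\sin\Omega t}{\Omega},\qquad \sigma_2(t)=\frac{\cos\Omega t-1}{\Omega}.
$$
Covers of the real and imaginary parts at radius $\epsilon$ give a cover of the $F_{\mathbf v}$ at radius $\sqrt2\,\epsilon$. Each of its balls contains at most one codeword. So one of the two covers has logarithmic size at least
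$$
\frac N{12}\log|U|\ge c\,\frac{k^2\Phi(k)}{k^2\epsilon^2}=cH_d(\epsilon).
$$
Together with part (a), this proves the theorem. ∎

## Appendix C. Proofs for the ReLU activation

Here $\sigma$ is ReLU. Since $\epsilon_0$ is small, the hypothesis $\exp(-d^{1/20})\le\epsilon_0$ lets us assume that $d$ is large.

If $\epsilon\ge d^{-1/3}$, linear functions suffice. The class contains $u\cdot x$ whenever $\|u\|_1\le1/2$. Apply Lemma 11(b) with $s=\lfloor1/(33\epsilon^2)\rfloor$, and scale the vectors by $1/(2\sqrt s)$. Under the uniform measure on $\{\pm1\}^d$, this gives
$$
\log\mathscr N_2(\mathcal G^{\rm ReLU},\epsilon)\ge c\,\epsilon^{-2}\log d.
$$
This proves Theorem 4 in that range, and excludes the hypothesis of Theorem 5 there. From now on $\epsilon\le d^{-1/3}$.

### C.1 Proof of Proposition 9

Use inputs $(x,z)$, where $x\sim\nu$ and $z$ is independent and uniform on $\{\pm1\}^{d-d'}$. Put $s=\lceil\sqrt d\rceil$. After rescaling, Lemma 11(b) gives a set $U$ of vectors with $s$ nonzero entries $\pm1/s$ such that
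$$
\|u-u'\|_2^2\ge\frac1{2s}\quad(u\ne u'),\qquad \log|U|\ge cs\log d.
$$
Let $N=\lfloor\tau/(288s\epsilon^2)\rfloor$. Then $1\le N\le\epsilon^{-2}$. For $\mathbf u\in U^N$ define
$$
f_{\mathbf u}(x,z)=\frac1{2N}\sum_{a=1}^N\sigma(w_a\cdot x+u_a\cdot z)\ \in\ \mathcal G^{\rm ReLU}.
$$

The quantity $\sigma(t+\eta)-\sigma(t)-\eta\mathbf 1\{t>0\}$ vanishes when $|\eta|\le|t|$, and is always at most $|\eta|$ in absolute value. Hoeffding's inequality gives
$$
\Pr(|u\cdot z|>d^{-1/8})\le2e^{-d^{1/4}/2}.
$$
Hence
$$
f_{\mathbf u}-f_{\mathbf u'}=\frac1{2N}\sum_a\phi_a(x)\,(u_a-u'_a)\cdot z+E,\qquad \|E\|\le\sqrt2\,e^{-d^{1/4}/4}<\epsilon.
$$

Suppose that $\mathbf u$ and $\mathbf u'$ differ in at least $N/4$ positions. Apply (5) for each fixed $z$, and then average over $z$. The main term has squared norm at least
$$
\frac{\tau}{4N^2}\sum_a\|u_a-u'_a\|_2^2\ge\frac\tau{32Ns}\ge9\epsilon^2.
$$
Lemma 11(a) thus gives $|U|^{N/6}$ functions with mutual distances greater than $2\epsilon$. Finally, $N\log|U|\ge c\tau\epsilon^{-2}\log d$. ∎

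### C.2 Proof of Theorem 4

Put
$$
K=\lceil8L/\log L\rceil,\qquad q=2K^2+1,\qquad D=\Big\lfloor\frac{\log d}{8\log q}\Big\rfloor.
$$
Since $\frac13\log d\le L\le d^{1/20}$ and $d$ is large, we have $K^K\ge\epsilon^{-4}$, $D\ge1$, and $D\asymp\log d/\log L$.

For $a,y\in(\{\pm1\}^q)^D$ define
$$
x(y)=y_1\otimes\dots\otimes y_D,\qquad w_a=q^{-D}\,a_1\otimes\dots\otimes a_D.
$$
These vectors have dimension $q^D\le d^{1/8}$, and $\|w_a\|_1=1$. Let $\nu$ be the law of $x(y)$ for uniform $y$. Since $q$ is odd,
$$
|w_a\cdot x(y)|=q^{-D}\prod_j|a_j\cdot y_j|\ge d^{-1/8}.
$$
The gates are $\phi_a(y)=\frac12(1+F(a\circ y))$, where $F(y)=\prod_j\mathrm{Maj}_q(y_j)$ and $\circ$ is the entrywise product.

Index the Fourier characters by $S=(S_1,\dots,S_D)$. Let $\Pi$ project onto those for which some $|S_j|$ lies in $[K,2K]$. By symmetry and Parseval's identity, each such character has
$$
\hat F(S)^2\le\binom qK^{-1}\le K^{-K}.
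$$
By Lemma 14 and the product structure, their total weight $\tau_0$ satisfies
$$
\tau_0\ge1-(1-c/\sqrt K)^D\ge c\min\Big\{1,\frac D{\sqrt K}\Big\}\ge c\min\Big\{1,\frac{\log d}{\sqrt{L\log L}}\Big\}.
$$

Let $B$ be the matrix with the $J=2^{qD}$ columns $\Pi\phi_a$. The nonzero eigenvalues of $BB^\top$ are the nonzero values $J\hat F(S)^2/4$ over the selected characters. Hence
$$
\|B\|_F^2=J\tau_0/4,\qquad \|B\|^2\le JK^{-K}/4.
$$
Lemma 13 selects $\lfloor\tau_0K^K/4\rfloor\ge\epsilon^{-2}$ gates. They satisfy (5) with $\tau=\tau_0/16\ge d^{-1/8}$, because $\Pi$ does not increase norms. Proposition 9 completes the proof. ∎

### C.3 Proof of Theorem 5

Suppose that $\mathrm{AM}(\mathrm{IP}_b)\le\frac1{10}\log_2d$. By averaging, some union of $R\le d^{1/10}$ rectangles $A_i\times B_i$ agrees with $\mathrm{IP}_b$ on at least two thirds of all pairs $(a,y)$. Define
$$
x(y)=\big(1,(\mathbf 1\{y\in B_i\})_{i\le R}\big),\qquad w_a=\frac1{R+1}\Big(-\frac12,(\mathbf 1\{a\in A_i\})_{i\le R}\Big).
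$$
Then $\|w_a\|_1\le1$ and $|w_a\cdot x(y)|\ge1/(2R+2)\ge d^{-1/8}$. The gate $\phi_a(y)$ is the indicator of the union. We take $y$ uniform.

Put $J=2^b$. The functions $\chi_a=2\,\mathrm{IP}_b(a,\cdot)-1$ are orthonormal, and the mean of $\chi_a(y)$ over all pairs is $-1/J$. The agreement therefore gives
$$
\sum_a\langle\phi_a,\chi_a\rangle\ge J/6-1/2\ge J/7.
$$

Let $P$ project onto the leading $\lfloor J/196\rfloor$ left singular vectors of the matrix with columns $\phi_a$. Let $B$ have columns $(I-P)\phi_a$. Since $\sum_a\|\phi_a\|^2\le J$, we have $\|B\|^2\le196$. By Cauchy–Schwarz,
$$
\Big|\sum_a\langle\phi_a,P\chi_a\rangle\Big|\le\sqrt{J\operatorname{rank}P}\le J/14.
$$
It follows that $\sum_a\langle(I-P)\phi_a,\chi_a\rangle\ge J/14$, and hence $\|B\|_F^2\ge J/196$.

Lemma 13 now selects $\lfloor J/(4\cdot196^2)\rfloor\ge\epsilon^{-2}$ gates satisfying (5) with $\tau=1/784$. Proposition 9 gives entropy at least $c\,\epsilon^{-2}\log d$. This contradicts the hypothesis when $c_0$ is small enough. ∎

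## Appendix D. Proof of Theorem 6

**Part (a).** Constants here may depend on $A$ and $M$. Write $\|f\|_n^2=\frac1n\sum_if(x_i)^2$. For a noise vector $\xi$ put
$$
\mathcal R(\xi)=\mathbb E\sup_{f\in2\mathcal F}\Big\{\frac1n\sum_i\xi_if(x_i)-\|f\|_n^2\Big\}.
$$
We first show that $\mathcal R(\xi)\le C\epsilon_n^2$ whenever, given the inputs, the $\xi_i$ are independent and centered with uniformly exponential tails.

By symmetrization and Jensen's inequality, we may replace $\xi_i$ by $g_i\eta_i$. Here the $g_i$ are independent standard normal variables, $\eta_i=\sqrt{\pi/2}\,|\xi_i-\xi_i'|$, and $\xi'$ is a conditionally independent copy of $\xi$. For $j\ge1$ let
$$
I_j=\{i:\ j-1<\eta_i\le j\},\qquad v_j=\frac1n\sum_{i\in I_j}\eta_i^2.
$$
Then $\mathbb Ev_j\le Ce^{-cj}$.

Put $p=\lceil k(\epsilon_n)/2\rceil$ and $p_j=\lceil pj^{-6}\rceil$. Condition on the inputs and on $\eta$. For each nonempty $I_j$, apply Proposition 7 with degree $p_j$ to the probability measure proportional to $\sum_{i\in I_j}\eta_i^2\delta_{x_i}$. For all $f\in2\mathcal F$ this gives
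$$
\frac1n\sum_ig_i\eta_if(x_i)\le\frac1{\sqrt n}\Big(2\sum_j\sqrt{v_j}\,W_j+\|f\|_n\sum_jjY_j\Big).
$$

We have $\Phi(p_j)\le j^{12}\Phi(p)$. If $p_j=1$, then $Y_j=0$. Otherwise $p_j\le2pj^{-6}$, and since $D_p/p$ is nondecreasing, $\mathbb EY_j^2\le Cj^{-6}D_p$. So the first sum has expectation at most $C\sqrt{\Phi(p)}$, and $\sum_jjY_j$ has second moment at most $CD_p$. Maximizing over $\|f\|_n$ and using Lemma 10(ii), we obtain
$$
\mathcal R(\xi)\le C\Big(\sqrt{\Phi(p)/n}+D_p/n\Big)\le C\epsilon_n^2.
$$

Now let $\xi_i=y_i-f_\rho(x_i)$, which has exponential tails by (2). Put $\Delta=\hat f-f_\rho\in2\mathcal F$. The least squares inequality $\|\Delta\|_n^2\le\frac2n\sum_i\xi_i\Delta(x_i)$ gives $\mathbb E\|\Delta\|_n^2\le\mathcal R(4\xi)$.

To pass to the population norm, we use the offset symmetrization of Liang, Rakhlin and Sridharan (2015). If $\|\cdot\|_n'$ is computed from an independent sample, then
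$$
\|f\|_n'^2-2\|f\|_n^2=\tfrac32\big(\|f\|_n'^2-\|f\|_n^2\big)-\tfrac12\big(\|f\|_n'^2+\|f\|_n^2\big).
$$
Swap corresponding points of the two samples using independent signs $\varepsilon_i$. This yields
$$
\mathbb E\sup_{f\in2\mathcal F}\big\{\|f\|^2_{L^2_{\rho_X}}-2\|f\|_n^2\big\}\le\mathbb E\sup_{f\in2\mathcal F}\Big\{\frac3n\sum_i\varepsilon_if(x_i)^2-\|f\|_n^2\Big\}\le\mathcal R(12\varepsilon).
$$
The last step is Lemma 12(c), since $t^2$ is $4$-Lipschitz on $[-2,2]$. This proves (a).

**Part (b).** Let $\eta$ be a small universal constant. By Theorem 3(b) and Lemma 10(i), for some empirical measure the class has an $\eta\epsilon_n$-separated subset of logarithmic size at least $c\eta^{-1/6}H_d(\epsilon_n)$. For the same measure, Theorem 3(a) gives an $\epsilon_n$-cover of logarithmic size at most $CH_d(\epsilon_n)$. Since $n\epsilon_n^2=H_d(\epsilon_n)\ge1$, Lemma 15 applies once $\eta$ is small enough.

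**Part (c).** In this range $\epsilon_n^4\asymp(\log d)/n$, so (a) gives the upper bound. For the lower bound, repeat the proof of (b) with Theorem 4 in place of Theorem 3(b). Its sharp range contains $\eta\epsilon_n$ for large $d$, because $\epsilon_n\ge n^{-1/2}$. ∎

## Appendix E. Auxiliary lemmas

**Lemma 11** (packings).

*(a) If $|U|\ge2$, then $U^N$ contains at least $|U|^{N/6}$ words with mutual Hamming distances at least $N/4$.*

*(b) For integers $1\le s\le q$, there are at least $\max\{2,q/s\}^{s/6}$ vectors in $\mathbb R^q$, each with $s$ nonzero entries $\pm s^{-1/2}$, whose mutual squared distances are at least $1/2$.*

*(c) The cube $[0,h]^q$ contains at least $(6h\sqrt q)^q$ points with mutual distances at least $1/30$.*

*Proof.* For (a), choose words greedily. A Hamming ball of radius $N/4$ has at most $2^{0.82N}(|U|-1)^{N/4}$ elements. For (b), use $s$ blocks of length $\lfloor q/s\rfloor$, place one signed entry in each block, and apply (a). For (c), compare volumes: a Euclidean ball of radius $r$ has volume at most $(5r/\sqrt q)^q$. ∎

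Besides Jackson's theorem, Gaussian concentration, the Sudakov–Fernique inequality and Sudakov's minoration, we use the following published results.

**Lemma 12.** *Let $g$ be a standard Gaussian vector.*

*(a) (Royen, 2014.) For closed symmetric convex sets $K_1,K_2$, we have $\Pr(g\in K_1\cap K_2)\ge\Pr(g\in K_1)\Pr(g\in K_2)$.*

*(b) (Talagrand, 1996.) For a closed set $K$, we have $\mathbb E\operatorname{dist}(g,K)^2\le2\log(1/\Pr(g\in K))$.*

*(c) (Meir and Zhang, 2003.) Let $\varepsilon_i$ be independent uniform signs, let $\psi$ be $\beta$-Lipschitz, and let $h$ be any function on $T\subset\mathbb R^n$. Then*
$$
\mathbb E\sup_{t\in T}\Big\{h(t)+\sum_i\varepsilon_i\psi(t_i)\Big\}\le\mathbb E\sup_{t\in T}\Big\{h(t)+\beta\sum_i\varepsilon_it_i\Big\}.
$$

**Lemma 13** (restricted invertibility; Spielman and Srivastava, 2012). *A nonzero matrix $B$ with $J$ columns has a set of at least $\lfloor\|B\|_F^2/(4\|B\|^2)\rfloor$ columns $B_a$ such that, for all real coefficients,*
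$$
\Big\|\sum_at_aB_a\Big\|^2\ge\frac{\|B\|_F^2}{4J}\sum_at_a^2.
$$

**Lemma 14** (O'Donnell, 2014, Section 5.3). *For odd $j\le q$ with $q$ odd, the Fourier weight of $\mathrm{Maj}_q$ at degree $j$ is at least $cj^{-3/2}$.*

**Lemma 15** (Yang and Barron, 1999). *Consider regression with standard Gaussian noise and $n$ inputs drawn from $\mu$. Suppose that $\mathcal F$ has an $\epsilon$-cover in $L^2(\mu)$ of size at most $e^V$, and an $\epsilon'$-separated subset of size at least $4e^{2V+n\epsilon^2}$. Then every estimator has worst-case squared $L^2(\mu)$ risk at least $\epsilon'^2/8$.*
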